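# Complexity and Universality of Three-Term Matrix Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How short can a matrix equation be and still be intractable? While studying inverse MDP models, Hutter and Hansen asked whether polynomial matrix systems of bounded structure are NP-hard without element-wise products. We show that one equation with three terms suffices, and we classify all monic quadratic shapes. Solvability of $X^2=C$ is classically in P. Solvability of $X^2+AX=C$, and of the general algebraic Riccati equation, is NP-complete over $\mathbb Q$ and $\mathbb C$ and NP-hard over $\mathbb R$. Hardness persists for uniqueness, for stochastic solutions and for approximate solutions of polynomial norm. It begins exactly at Jordan blocks of size three. With one more coefficient the equation becomes universal: $X^2+AXB=C$ expresses every polynomial system, so it is $\exists\mathbb R$-complete over the reals, and undecidable over the integers even in a fixed dimension.

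**Keywords:** matrix equations; Riccati equations; inverse models; NP-completeness; universality.

## 1 Introduction

Let $A,B,C$ be given rational $d\times d$ matrices, and let $X$ be an unknown matrix of the same size. We compare the equations
$$X^2=C, \tag{1}$$
$$X^2+AX=C, \tag{2}$$
$$X^2+AXB=C. \tag{3}$$
For $d=1$ one formula solves all three. For growing $d$, each added coefficient changes the nature of the problem.

**Motivation.** Recovering the transition matrix of an MDP from its one- and two-step inverse models leads to a few quadratic equations in one large matrix [HH22]. General quadratic systems are NP-hard. Matrix multiplication, however, is one fixed bilinear map, and a handful of coefficient matrices might leave too little freedom to encode a hard instance.

Hutter and Hansen prove several matrix problems NP-hard [HH22, Propositions 2 and 6]. Each has a growing number of equations or terms, or uses the element-wise product $\odot$ or a sparsity constraint. Their Open Problem 7 asks whether hardness survives without these devices. We determine how far their hardness results can be pushed.

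**Main questions.**

> *Which is the shortest matrix equation that is NP-hard, and which is the shortest that can express every polynomial system?*

In detail:

- (i) Can a single fixed equation in a single unknown be NP-hard?
- (ii) Is uniqueness hard to decide when a solution is supplied?
- (iii) Does it help if the unknown is a transition matrix?
- (iv) Does solvability have short certificates?
- (v) Are approximate solutions easier to find?
- (vi) Can a single fixed equation be universal?

Equation (2) answers (i) and (ii) with yes and (iii) and (v) with no. It has short certificates over $\mathbb Q$ and $\mathbb C$. Equation (3) answers (vi) with yes. Neither can be shortened, since deleting any of the three terms leaves a problem in P.

**(Un)Related work.** The correspondence between solutions of (2) and invariant subspaces is classical, as is the construction of a matrix polynomial from prescribed Jordan chains [GLR82, LR95]. We use both. Higham and Kim [HK00] review existence criteria and numerical methods. Krupnik's sufficient condition [Kru91, Kru92], stated in Section 3, matches our lower bound. We know of no earlier hardness result for the solvability of (2), of (3), or of the Riccati equation.

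The closest result for a short equation is due to Bausch and Cubitt [BC16], who show that (1) becomes NP-hard if $X$ must be stochastic or non-negative. Our results need no sign constraints. Work on equations over matrix rings [SSS97, Pru25] fixes the dimension and takes the equation as input, which is the opposite regime.

Our variable gadget adapts the truth-setting ring for 3-dimensional matching [GJ79]. Testing an algebraic number for zero by evaluating a conjugate numerically is an idea from [CK97, Blö98].

**Contents.** Section 2 states the classification and Section 3 treats the easy cases. Sections 4–6 prove hardness, the matching upper bound, and hardness of approximation for (2). Section 7 proves universality of (3). Section 8 concludes.

## 2 Problem Formalization and Preliminaries

**Notation.** $\mathrm{Id}$ is the identity matrix, $\mathbf 1$ the all-one vector, $\oplus$ the block-diagonal sum and $\|\cdot\|$ the spectral norm. A scalar added to a matrix stands for that multiple of $\mathrm{Id}$.

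For a subring $K\subseteq\mathbb C$, $\mathrm{SPE}(K)$ is the problem of deciding whether a system of polynomial equations with integer coefficients has a solution in $K$. The problem $\mathrm{SPE}(\mathbb R)$ is complete for $\exists\mathbb R$, the existential theory of the reals.

**Shapes.** A *monic quadratic shape* is an equation
$$X^2+A_1XB_1+\dots+A_rXB_r=C$$
with $r\ge0$ fixed, in which each $A_j$ and each $B_j$ is declared to be either $\mathrm{Id}$ or *free*. An instance specifies $C$ and the free coefficients independently, as rational $d\times d$ matrices.

The shape is *scalar* if no $A_j$ or $B_j$ is free. It is *two-sided* if $A_j$ and $B_j$ are both free for some $j$. Otherwise it is *one-sided*.

**Riccati equations.** Every one-sided shape is a special case of
$$XDX+AX+XB=C,\qquad\text{with associated matrix}\quad T:=\begin{pmatrix}B&D\\ C&-A\end{pmatrix}. \tag{4}$$
The eigenvalues of $T$ are the *latent roots*. Write $\mathrm{top}(y)$ for the first $d$ coordinates of $y\in K^{2d}$, where $K$ is a field. A *graph subspace* is a $T$-invariant subspace that $\mathrm{top}$ maps bijectively onto $K^d$. Equation (4) is equivalent to
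$$T\binom{\mathrm{Id}}{X}=\binom{\mathrm{Id}}{X}(B+DX).$$
Hence solutions correspond bijectively to graph subspaces, via the column space of $\binom{\mathrm{Id}}X$.

We also use the following *splitting property*. Suppose that, after permuting coordinates, $T=T_1\oplus T_2$ and the two blocks share no eigenvalue. The projections onto the blocks are then polynomials in $T$. So every invariant subspace is a sum $U_1\oplus U_2$, and it is a graph subspace iff both summands are.

**Theorem 1 (Trichotomy).** *Fix a monic quadratic shape and $K\in\{\mathbb Q,\mathbb R,\mathbb C\}$. Solvability in $K^{d\times d}$ has the following complexity.*

- *(a) For a scalar shape it is in P.*
- *(b) For a one-sided shape it is NP-complete if $K=\mathbb Q$ or $\mathbb C$. If $K=\mathbb R$ it is NP-hard, and NP-complete on instances whose latent roots are real.*
- *(c) For a two-sided shape it is polynomial-time equivalent to $\mathrm{SPE}(K)$.*

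Part (a) is classical. Parts (b) and (c) are our contribution. The proof is assembled at the end of Section 7.

## 3 Degenerate Cases

**No quadratic or no constant term.** Without $X^2$ the equation is a linear system. If $C=0$, then $X=0$ is a solution.

**Square roots.** We recall why (1) is in P [CL74, Ote90]. The nilpotent and invertible parts of $C$ can be treated separately.

The nilpotent part has a square root iff no odd number occurs twice in the sequence $\dim\ker C^i-\dim\ker C^{i-1}$, $i\ge1$. The invertible part has a square root over $K$ iff each elementary divisor $f^m$ with $f(x^2)$ irreducible over $K$ occurs an even number of times. The second condition is empty over $\mathbb C$ and concerns the negative eigenvalues over $\mathbb R$. Factorization over $\mathbb Q$, rank computations and Sturm sequences decide both conditions in polynomial time.

**Short Jordan blocks.** Krupnik proved that a complex monic matrix polynomial is a product of monic linear factors whenever all its elementary divisors have degree at most two [Kru91, Kru92]. A right factor $\lambda-X$ of $\lambda^2+A\lambda-C$ gives a solution of (2). So (2) is always solvable over $\mathbb C$ if $T$ has no Jordan block of size three or more. We use this only to show that our results are sharp.

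**Several equations.** The literal question of [HH22] has a quick answer. Their Appendix K gives the NP-hard system
$$\Delta^2=\Delta,\qquad A\Delta\mathbf 1=\mathbf 1,\qquad \mathrm{Id}\odot\Delta=\Delta .$$
The last equation can be replaced by $\Lambda\Delta=\Delta\Lambda$ with $\Lambda=\mathrm{Diag}(1,\dots,d)$, which removes $\odot$. This spends a whole matrix equation on making the unknown diagonal. In (2) and (3) there are only $d^2$ scalar equations for $d^2$ unknowns, so the structure must be forced in another way.

**One bit.** The equation
$$X^2-\begin{pmatrix}3&2\\0&3\end{pmatrix}X=-\begin{pmatrix}2&3\\0&2\end{pmatrix}$$
has exactly the two solutions $\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $\begin{pmatrix}2&1\\0&2\end{pmatrix}$. A solution cannot have both eigenvalues 1 and 2, because they would need the same eigenvector. The next section couples many such choices.

## 4 Hardness and (Non)Uniqueness for $X^2+AX=C$

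**Chains and covers.** A *chain system* consists of $n$ non-empty words, called *chains*, of total length $2d$ over an alphabet of $d$ letters. Position $t$ of chain $j$ is written $(j,t)$. A *cover* is a set $\Pi$ of positions that consists of one prefix of each chain, possibly empty, and contains every letter exactly once.

Index $\mathbb C^{2d}$ by positions and $\mathbb C^d$ by letters. Let $V\in\{0,1\}^{d\times2d}$ map each position to its letter. Let $J$ be the Jordan matrix
$$(Jz)_{j,t}:=j\,z_{j,t}+z_{j,t+1},$$
where $z_{j,t+1}:=0$ at the end of a chain. Put $Q:=\binom{V}{VJ}$.

**Lemma 2 (Solutions are covers).** *Suppose $Q$ is invertible, and define $A$ and $C$ by $(\,C\ \ {-A}\,):=VJ^2Q^{-1}$. Then $T$ is similar to $J$, and the complex solutions of (2) correspond bijectively to the covers. Each solution is a non-negative integer matrix of norm at most $n+1$.*

**Proof.** For (2) we have $T=\begin{pmatrix}0&\mathrm{Id}\\ C&-A\end{pmatrix}$, so $TQ=\binom{VJ}{VJ^2}=QJ$. The graph subspaces are therefore the spaces $QU$, where $U$ is $J$-invariant and $V$ maps $U$ bijectively onto $\mathbb C^d$.

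The blocks of $J$ have distinct eigenvalues, so $U$ is a direct sum of invariant subspaces of single blocks. Those are spanned by prefixes of the block's basis. Hence $U$ is the coordinate subspace of a union $\Pi$ of prefixes. Let $V_\Pi$ consist of the columns of $V$ in $\Pi$. It is invertible iff $\Pi$ is a cover, and it is then a permutation matrix.

With $J_\Pi$ the principal submatrix of $J$ on $\Pi$, the space $QU$ is spanned by the columns of $\binom{V_\Pi}{V_\Pi J_\Pi}$. The corresponding solution is $X=V_\Pi J_\Pi V_\Pi^\top$. ∎

The difficulty is to make covers hard to find while keeping $Q$ invertible. If every letter occurred exactly twice, finding a cover would be a 2SAT problem. We therefore balance letters that occur three times against letters that occur once.

**Theorem 3 (Circuits as quadratic equations).** *From a Boolean circuit $\varphi$ one can compute rational $A,C$ in polynomial time such that:*

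- *(a) The complex solutions of $X^2+AX=C$ correspond bijectively to the satisfying assignments of $\varphi$. Both directions are computable in polynomial time.*
- *(b) Every solution is a non-negative integer matrix of norm at most $d$.*
- *(c) The latent roots lie in $\{1,\dots,d\}$ and have multiplicity at most three.*
- *(d) Each row of $A$ and $C$ has $O(1)$ non-zero entries, each of $O(\log d)$ bits.*

**Proof.** *Step 1: Constraints.* We express $\varphi$ by constraints of the form
$$\ell_3\le\ell_1+\ell_2\le1 \tag{5}$$
on $0/1$-valued literals, where $\bar x:=1-x$. Assume $\varphi$ consists of AND and NOT gates, and absorb the NOT gates into literals. Use

- $y\le z+\bar x\le1$ and $x\le z+\bar y\le1$ for each gate $z=x\wedge y$,
- $\bar\ell\le\bar\ell+\bar\ell\le1$ for the output literal $\ell$,
- $x\le x+\bar x\le1$ for each input $x$.

The first pair says $x+y-1\le z\le\min\{x,y\}$, which means $z=x\wedge y$. The second constraint forces $\ell=1$. The third always holds and ensures that every variable occurs. So the solutions of these $k$ constraints correspond bijectively to the satisfying assignments.

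*Step 2: Chains.* Each constraint (5) gets three new letters $p,u,c$ and the *constraint chain* $p\,u\,c$. We tag its occurrences $\ell_1,\ell_2$ with $c$, and its occurrence $\ell_3$ with $u$.

For a variable $x$ with $m$ occurrences, numbered by $i\in\mathbb Z/m\mathbb Z$, take new letters $a_i,b_i$ and the $2m$ *variable chains*
$$\tau_i:=a_i\,b_i,\qquad \bar\tau_i:=a_{i+1}\,b_i .$$
Insert the tag of occurrence $i$ as a middle letter. It goes into $\tau_i$ if the occurrence is $x$, and into $\bar\tau_i$ if it is $\bar x$.

There are $d=9k$ letters and $n=7k$ chains, of total length $18k=2d$. No chain is longer than three, and no letter occurs more than three times.

*Step 3: Covers.* Consider a cover and the $2m$ chains of one variable. Their first positions are exactly the occurrences of the $m$ letters $a_i$, so exactly $m$ of these chains contribute a non-empty prefix. Their last positions are exactly the occurrences of the $b_i$, so exactly $m$ are taken in full. Hence each is taken in full or not at all.

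Letter $b_i$ forces exactly one of $\tau_i,\bar\tau_i$ to be taken. Letter $a_{i+1}$ forces exactly one of $\bar\tau_i,\tau_{i+1}$. So the chains taken are either all the $\tau_i$, which we read as $x=1$, or all the $\bar\tau_i$, which we read as $x=0$. Both choices cover each $a_i$ and $b_i$ once.

Fix such a choice for every variable, and consider a constraint. The variable chains cover its letter $u$ exactly $\ell_3$ times and its letter $c$ exactly $\ell_1+\ell_2$ times. So the chain $p\,u\,c$ must supply its letters with multiplicities
$$1,\qquad 1-\ell_3,\qquad 1-\ell_1-\ell_2 .$$
These numbers describe a prefix iff $0\le1-\ell_1-\ell_2\le1-\ell_3$, which is (5). Thus covers correspond bijectively to satisfying assignments.

*Step 4: Inverting $Q$.* The system $Qz=\binom r{r'}$ has two equations for each letter $g$:
$$\sum_{(j,t)\text{ carries }g}z_{j,t}=r_g,\qquad \sum_{(j,t)\text{ carries }g}\big(j\,z_{j,t}+z_{j,t+1}\big)=r'_g .$$
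We solve them in five rounds. When a letter's turn comes, exactly two unknowns in its equations are still undetermined.

| Round | Letters | Positions determined | Coefficient rows |
|---|---|---|---|
| 1 | $b_i$ | the two occurrences of $b_i$ | $(1,1),\ (j,j')$ |
| 2 | $p$ | positions 1 and 2 of the constraint chain | $(1,0),\ (j,1)$ |
| 3 | $u$ | $u$ in its variable chain, and position 3 of the constraint chain | $(1,0),\ (j,1)$ |
| 4 | $c$ | the two occurrences of $c$ in variable chains | $(1,1),\ (j,j')$ |
| 5 | $a_i$ | the two occurrences of $a_i$ | $(1,1),\ (j,j')$ |

Here $j$ and $j'$ are numbers of different chains, so every $2\times2$ system is non-singular. Every position is determined exactly once. Hence $Q$ is invertible, and Lemma 2 gives (a)–(c).

There are five rounds and each equation has at most six terms. So each row of $Q^{-1}$ has $O(1)$ non-zero entries, with numerators and denominators bounded by $d^{O(1)}$. This gives (d), and also
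$$\kappa:=\max\{1,\|Q^{-1}\|\}\le d^{O(1)}. \tag{6}$$
∎

By (b), the same instances prove NP-hardness over every subring of $\mathbb C$. By Krupnik's theorem, "three" in (c) cannot be replaced by "two".

**Corollary 4 (Uniqueness, Markov chains, symmetry).** *The following hold over each of $\mathbb Q,\mathbb R,\mathbb C$.*

- *(a) Deciding whether a supplied solution of (2) is unique is coNP-hard. Deciding whether $\Delta^2=B\Delta+\Delta B'$ has a non-zero solution is NP-hard.*
- *(b) Counting the solutions of (2) is #P-hard. Unless NP = RP, no polynomial-time algorithm finds the solution under the promise that there is exactly one.*
- *(c) Solvability of (2) remains NP-hard under the promise that every complex solution is a strictly positive doubly stochastic matrix.*
- *(d) Deciding whether $XDX+AX+XA^\top=C$, with $C$ and $D$ symmetric, has a symmetric solution is NP-hard.*

The equation in (a) is a single "simple" quadratic matrix equation in the sense of [HH22, Appendix K]. Their corresponding hard problem has two further equations, one of them with $\odot$.

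**Proof.** (a) Apply Theorem 3 to the circuit $(y\wedge\varphi(x))\vee(\bar y\wedge[x=0])$. The all-zero assignment gives a solution $X_0$. Another solution exists iff $\varphi$ is satisfiable. Substituting $X=X_0+\Delta$ turns (2) into $\Delta^2=-(A+X_0)\Delta-\Delta X_0$.

(b) The reduction preserves the number of solutions, and counting satisfying assignments is #P-hard. Finding a satisfying assignment in polynomial time when there is exactly one implies NP = RP [VV86].

(c) Put $\varepsilon:=(d+1)^{-3}$ and consider
$$W^2+\big(\varepsilon A\oplus(-2)\big)W=\varepsilon^2C\oplus(-1).$$
The last block has the double latent root 1, and the first block has latent roots below 1. By the splitting property, the solutions are exactly the matrices $\varepsilon X\oplus1$ with $X$ solving (2).

Conjugate the equation by $\Gamma:=\begin{pmatrix}\mathrm{Id}&\mathbf 1\\-\mathbf 1^\top&1\end{pmatrix}$. Its solutions become
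$$\tfrac1{d+1}\mathbf 1\mathbf 1^\top+\varepsilon\,\Gamma(X\oplus0)\Gamma^{-1}.$$
The second term has zero row and column sums. From $\Gamma^\top\Gamma=(\mathrm{Id}+\mathbf 1\mathbf 1^\top)\oplus(d+1)$ we get $\|\Gamma\|=\sqrt{d+1}$ and $\|\Gamma^{-1}\|\le1$. So its entries have modulus at most $\varepsilon d\sqrt{d+1}<1/(d+1)$.

(d) With $A,C$ from Theorem 3, take the coefficients
$$\hat D:=\begin{pmatrix}0&\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix},\qquad \hat A:=0\oplus A,\qquad \hat C:=\begin{pmatrix}0&C^\top\\ C&0\end{pmatrix}.$$
A solution $X$ of (2) gives the symmetric solution $\begin{pmatrix}0&X^\top\\X&0\end{pmatrix}$.

Conversely, the new associated matrix acts on four blocks of $d$ coordinates. It acts as $T$ on blocks 1 and 4, and as $\begin{pmatrix}A^\top&\mathrm{Id}\\C^\top&0\end{pmatrix}$ on blocks 2 and 3. The eigenvalues of the latter are the negatives of those of $T$, so the two spectra are disjoint. By the splitting property, any solution yields a graph subspace of $T$. ∎

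## 5 Short Certificates

A complex solution may involve many eigenvalues of $T$, which together can generate a number field of exponential degree. So membership in NP does not follow from guessing $X$.

**Theorem 5 (Riccati equations are in NP).** *Solvability of (4) over $\mathbb C$ is in NP. If (4) has a rational solution, it has one of polynomial bit size. If all latent roots are real, then real and complex solvability coincide.*

**Proof.** Multiply $T$ by a common denominator. This makes it integral and leaves the graph subspaces unchanged. Let $\chi$ be its characteristic polynomial. Every monic rational divisor of $\chi$ has integer coefficients bounded by $(1+\|T\|)^{2d}$.

Over a field $K$, a graph subspace is a direct sum of cyclic subspaces. This gives monic divisors $g_1,\dots,g_r$ of $\chi$ whose degrees $m_j$ sum to $d$, and vectors $y_j\in\ker g_j(T)$, such that
$$\delta(y_1,\dots,y_r):=\det\big[\mathrm{top}(T^ty_j)\big]_{1\le j\le r,\ 0\le t<m_j}\ne0. \tag{7}$$
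Conversely, given such data, the $d$ vectors $T^ty_j$ span a graph subspace.

Fix the $g_j$ and any bases of the spaces $\ker g_j(T)$. In the coordinates of these bases, $\delta$ is a non-zero polynomial of degree $d$. So (7) can be achieved with all coordinates in $\{0,\dots,d\}$.

*The case $K=\mathbb Q$.* The kernels have rational bases of polynomial size. Hence the graph subspace, and with it $X$, can be chosen of polynomial size.

*The case $K=\mathbb C$.* We may take $g_j=(x-\lambda_j)^{m_j}$. By Cramer's rule, $\ker(T-\lambda_j)^{m_j}$ has a basis whose entries are zeros or signed minors of $(T-\lambda_j)^{m_j}$. So we may take $y_j=h_j(\lambda_j)$, where $h_j\in\mathbb Z[x]^{2d}$ has polynomial degree and bit size. If the $\lambda_j$ are real, so are the $y_j$. This proves the last claim of the theorem.

Let $f_j$ be the minimal polynomial of $\lambda_j$. It is a monic divisor of $\chi$, and
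$$f_j(x)\ \text{ divides every entry of }\ (T-x)^{m_j}h_j(x). \tag{8}$$
Define the integer polynomial $\Phi(x_1,\dots,x_r):=\delta(h_1(x_1),\dots,h_r(x_r))$. The value $\Phi(\lambda_1,\dots,\lambda_r)$ is a non-zero algebraic integer. The product of its images under all automorphisms $\sigma$ of the splitting field of $\chi$ is a non-zero integer. Therefore some $\sigma$ satisfies
$$|\Phi(\sigma\lambda_1,\dots,\sigma\lambda_r)|\ge1. \tag{9}$$

The certificate lists $m_j,f_j,h_j$ and selects a root $\mu_j$ of each $f_j$, by its index in the output of a fixed polynomial-time root finder [Nef94]. The verifier checks that the $f_j$ are monic, that $\sum_jm_j=d$, and that (8) holds. It then computes $\Phi(\mu_1,\dots,\mu_r)$ to within $1/4$, by evaluating the determinant at rational approximations of the $\mu_j$. Polynomially many bits suffice, because $\Phi$ has polynomial degree, and both its absolute coefficient sum and the $|\mu_j|$ are at most $2^{\mathrm{poly}}$. The verifier accepts if the result has modulus at least $1/2$.

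By (9), the choice $\mu_j=\sigma\lambda_j$ is accepted. Conversely, in an accepted certificate the vectors $h_j(\mu_j)$ lie in $\ker(T-\mu_j)^{m_j}$ by (8), and they satisfy (7). So a solution exists. ∎

## 6 Approximate Solutions

The hard instances have multiple latent roots, which an arbitrarily small perturbation destroys. Indeed, the discriminant of $\det(\lambda^2+A\lambda-C)$ is a non-zero polynomial in $C$, as one sees from large multiples of $\mathrm{Diag}(1,\dots,d)$. By Section 3, the residual $\|X^2+AX-C\|$ therefore always has infimum 0 over complex $X$. We now show that on unsolvable instances a small residual requires a huge $X$.

**Theorem 6 (Residual gap).** *Let $A,C$ come from Theorem 3, and let $\kappa$ be as in (6). If $\varphi$ is unsatisfiable, then every $X\in\mathbb C^{d\times d}$ satisfies*
$$\|X^2+AX-C\|>\frac1{40^3\,\kappa^4\,(1+\|X\|)^3}.$$

**Proof.** Suppose $E:=X^2+AX-C$ violates the bound. We construct a cover by rounding the eigenvalues of $X$. Put
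$$Y:=Q^{-1}\binom{\mathrm{Id}}X,\qquad F:=Q^{-1}\binom0E,\qquad \rho:=\kappa(1+\|X\|),\qquad \eta:=\frac1{20\rho}.$$
Then $\|Y\|\le\rho$ and $\|F\|\le\eta^3/8$. Moreover $VY=\mathrm{Id}$, and $TQ=QJ$ gives $YX=JY+F$. With $R_\zeta:=(\zeta-J)^{-1}$ this becomes
$$R_\zeta Y(\zeta-X)=Y-R_\zeta F. \tag{10}$$

*Locating the eigenvalues.* Each letter occurs at most three times, so $\|V\|\le2$. If $\zeta$ has distance at least $\eta$ from $\{1,\dots,n\}$, then
$$\|R_\zeta\|\le\eta^{-1}+\eta^{-2}+\eta^{-3}\le2\eta^{-3},\qquad\text{hence}\qquad\|VR_\zeta F\|\le\tfrac12 .$$
Multiplying (10) by $V$ shows that $\zeta-X$ is invertible, with
$$(\zeta-X)^{-1}=(\mathrm{Id}-VR_\zeta F)^{-1}VR_\zeta Y .$$
So every eigenvalue of $X$ lies within $\eta$ of some $j\in\{1,\dots,n\}$. On each circle $|\zeta-j|=\frac12$ we have $\|R_\zeta\|\le16$, and hence $\|(\zeta-X)^{-1}\|\le64\rho$.

Let $t_j$ count the eigenvalues near $j$ with multiplicity. Let $\Pi$ be the set of positions $(j,t)$ with $t\le t_j$. It is a union of prefixes, and $|\Pi|\le\sum_jt_j=d$.

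*Rows outside $\Pi$ are small.* Let $(j,t)\notin\Pi$ be a position, and define
$$h(\zeta):=(\zeta-j)^{t-1-t_j}\prod_\mu(\zeta-\mu),$$
where $\mu$ runs over the $t_j$ eigenvalues near $j$. This polynomial is monic of degree $t-1\le2$, and $|h|\le1$ on the circle around $j$. By Cramer's rule, $h(\zeta)(\zeta-X)^{-1}$ has no pole in the enclosed disc.

Multiply (10) on the right by $h(\zeta)(\zeta-X)^{-1}$ and integrate over the circle. The first term on the right integrates to zero. Writing $J_j$ for the block and $Y_j$ for the rows belonging to chain $j$, we obtain
$$\|h(J_j)Y_j\|\le\tfrac12\cdot16\cdot\|F\|\cdot64\rho\le64\eta^3\rho .$$

Expand $h(\zeta)=\sum_{s=1}^{t}h_s(\zeta-j)^{s-1}$. Then $h_t=1$ and $\sum_{s<t}|h_s|\le2\eta+\eta^2\le3\eta$. The first row of $h(J_j)Y_j$ equals $\sum_sh_sY_{(j,s),\cdot}$. Therefore
$$\|Y_{(j,t),\cdot}\|\le3\eta\rho+64\eta^3\rho\le\tfrac3{20}+\tfrac{64}{8000}<\tfrac13 .$$

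*$\Pi$ is a cover.* For a letter $g$, the equation $(VY)_{gg}=1$ says that the entries $Y_{(j,t),g}$ sum to 1 over the at most three positions carrying $g$. One of them has modulus at least $1/3$, so its position lies in $\Pi$. Thus $\Pi$ contains all $d$ letters. Since $|\Pi|\le d$, it contains each exactly once. So $\varphi$ is satisfiable, a contradiction. ∎

**Consequences.** For each fixed $b\ge1$ there is a constant $b'$ such that it is NP-hard to distinguish the following two cases:

- Equation (2) has an exact solution of norm at most $d$.
- Every $X$ of norm at most $d^b$ has residual at least $d^{-b'}$.

Unless P = NP, one therefore cannot find $\varepsilon$-solutions of polynomial norm in time $\mathrm{poly}(d,1/\varepsilon)$.

Changing $A$ and $C$ by at most $\theta$ in norm changes the residual by at most $\theta(1+\|X\|)$. So a gap survives all sufficiently small inverse-polynomial perturbations, including those that make the latent roots distinct.

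## 7 Universality of $X^2+AXB=C$

We read (3) as saying that $X$ is a square root of $C-AXB$. The plan is to choose the coefficients so that this matrix has no square root at all unless certain linear functions of $X$ take prescribed values.

**Lemma 7 (A zero test by square roots).** *For each $q\ge1$ one can compute, in time $\mathrm{poly}(q)$, matrices $N,G,H$ with entries in $\{0,1\}$ such that $S(Z):=N+GZH$ has size $O(q^3)$ and the following properties.*

- *(a) $S(Z)$ is nilpotent for all $Z\in\mathbb C^{q\times q}$.*
- *(b) $S(0)$ has a square root with entries in $\{0,1\}$.*
- *(c) If $Z\ne0$, then $S(Z)$ has no complex square root.*

**Proof.** Let $N_m$ be the $m\times m$ nilpotent Jordan block, with $N_me_t=e_{t-1}$ and $N_me_1=0$. For $i,j\in\{1,\dots,q\}$ put
$$\alpha_i:=2qi,\qquad\beta_j:=2q^2+2j .$$
The $q^2$ sums $\alpha_i+\beta_j$ are distinct even numbers. Each exceeds the largest of all the $\alpha$'s and $\beta$'s, namely $2q^2+2q$, by at least 2.

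Let $N':=\bigoplus_iN_{\alpha_i}$ and $N'':=\bigoplus_jN_{\beta_j}$. Let $\hat Z$ be the block matrix whose $(i,j)$ block is the $\alpha_i\times\beta_j$ matrix $Z_{ij}\,e_{\alpha_i}e_1^\top$. Define
$$S(Z):=\begin{pmatrix}N'&\hat Z\\0&N''\end{pmatrix}\oplus N'\oplus N''.$$
The entries of $Z$ occupy a $q\times q$ submatrix, so $S(Z)$ has the stated form. It is strictly upper triangular, which proves (a). With $M:=N'\oplus N''$ we have
$$S(0)=M\oplus M=\begin{pmatrix}0&M\\ \mathrm{Id}&0\end{pmatrix}^2,$$
which proves (b).

For (c), let $L$ be the largest value of $\alpha_i+\beta_j$ with $Z_{ij}\ne0$, and let $t\ge L-2$. Then $(N')^t=0$ and $(N'')^t=0$. So $S(Z)^t$ vanishes outside the place of $\hat Z$, where its $(i,j)$ block is
$$Z_{ij}\sum_{\substack{a+b=t-1\\0\le a<\alpha_i,\ 0\le b<\beta_j}}e_{\alpha_i-a}\,e_{1+b}^\top .$$
The sum is empty if $\alpha_i+\beta_j\le t$. Hence only the unique pair attaining $L$ contributes. For that pair the sum has two terms when $t=L-2$, in different rows and columns, and one term when $t=L-1$. Thus
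$$\operatorname{rank}S(Z)^{L-2}=2,\qquad\operatorname{rank}S(Z)^{L-1}=1 .$$
A square root $R$ of $S(Z)$ would be nilpotent, so the ranks of its powers would decrease strictly until they reach 0. This would give
$$2=\operatorname{rank}R^{2L-4}>\operatorname{rank}R^{2L-3}>\operatorname{rank}R^{2L-2}=1,$$
which is impossible. ∎

**Lemma 8 (Two equations in one).** *Let $C_0$ be a non-singular integer $d_0\times d_0$ matrix. Let $A_0,B_0,Z_0$ be integer matrices of sizes $q\times d_0$, $d_0\times q$ and $q\times q$. Put*
$$A:=\begin{pmatrix}0&0\\GA_0&0\end{pmatrix},\qquad B:=\begin{pmatrix}0&B_0H\\0&0\end{pmatrix},\qquad C:=C_0\oplus S(Z_0).$$
*The solutions of (3) are exactly the matrices $X_0\oplus R$ with $R^2=S(0)$ and*
$$X_0^2=C_0,\qquad A_0X_0B_0=Z_0. \tag{11}$$

**Proof.** Let $X_0$ be the upper left $d_0\times d_0$ block of an arbitrary $X$. Then $AXB=0\oplus GA_0X_0B_0H$, so (3) reads
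$$X^2=C_0\oplus S(Z_0-A_0X_0B_0).$$
The first summand is invertible and the second is nilpotent. The two coordinate blocks are therefore the image and the kernel of a high power of $X^2$, and $X$ preserves both. So $X=X_0\oplus R$, where $X_0^2=C_0$ and $R$ is a square root of the second summand. Lemma 7(c) forces $A_0X_0B_0=Z_0$. The converse follows by substitution. ∎

**Theorem 9 (Universality).** *From an integer polynomial system in $n$ variables one can compute, in polynomial time, integer matrices $A,B,C$ and $n$ matrix positions with the following property. For every subring $K\subseteq\mathbb C$, reading off these positions maps the solutions of $X^2+AXB=C$ in $K^{d\times d}$ onto the solutions of the system in $K^n$.*

**Proof.** By adding variables for intermediate results, we may assume that every equation is either linear with integer coefficients or of the form $z=xy$. By Lemmas 8 and 7(b), it suffices to encode such a system in the form (11).

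*Blocks.* We use blocks of size 2 or 3, numbered $\gamma=1,2,\dots$, and set $C_0:=\bigoplus_\gamma\gamma^2\,\mathrm{Id}$. A square root of $C_0$ commutes with $C_0$. Hence $X_0^2=C_0$ holds iff $X_0=\bigoplus_\gamma X_\gamma$ with $X_\gamma^2=\gamma^2\,\mathrm{Id}$.

*Variables.* Each variable gets a block of size 2 and is identified with that block's $(1,2)$ entry. Any value $v\in K$ is possible, because
$$\begin{pmatrix}\gamma&v\\0&-\gamma\end{pmatrix}^2=\gamma^2\,\mathrm{Id}. \tag{12}$$

*Products.* Each equation $z=xy$ gets a block of size 3 and the nine linear conditions
$$X_\gamma=\begin{pmatrix}\gamma&2\gamma x&-z\\0&-\gamma&y\\0&0&\gamma\end{pmatrix}. \tag{13}$$
The square of this matrix is $\gamma^2\,\mathrm{Id}+2\gamma(xy-z)\,e_1e_3^\top$. So, given (13), the block equation is equivalent to $z=xy$.

*Linear conditions.* Number the linear equations of the system and all conditions (13) by $r=1,\dots,q$. Each involves at most one entry of each block. For block-diagonal $X_0$, condition $r$ can therefore be written as $a_r^\top X_0b_r=c_r$ with integer data. Explicitly, a term $w\,(X_\gamma)_{st}$ is represented by putting $we_s$ into block $\gamma$ of $a_r$, and $e_t$ into block $\gamma$ of $b_r$.

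Let $A_0$ have rows $a_r^\top$, let $B_0$ have columns $b_r$, and put $Z_0:=\mathrm{Diag}(c_1,\dots,c_q)$. The diagonal of $A_0X_0B_0=Z_0$ then consists of exactly the desired conditions.

*Slack.* The off-diagonal entries would impose unwanted conditions. For each pair $r\ne r'$, add one more block of size 2. In this block put $e_1$ into $a_r$, put $e_2$ into $b_{r'}$, and put zero into all the other $a$'s and $b$'s. The block adds its $(1,2)$ entry to $(A_0X_0B_0)_{rr'}$ and affects no other entry.

*Correctness.* A solution of (11) over $K$ satisfies all linear conditions and block equations, so its variable entries solve the system. Conversely, take a solution of the system over $K$. Fill the variable blocks by (12) and the product blocks by (13). Then fill each slack block by (12), choosing $v\in K$ to cancel the corresponding off-diagonal entry. The result solves (11). ∎

**Corollary 10 (Reals and integers).** *Solvability of (3) over $\mathbb R$ is $\exists\mathbb R$-complete. Solvability over $\mathbb Z$ is undecidable, even when $d$, $A$, $B$ and all but one entry of $C$ are fixed.*

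**Proof.** The first claim follows from Theorem 9, since (3) is itself a polynomial system.

By the Davis–Putnam–Robinson–Matiyasevich theorem [Mat93], there is an integer polynomial $f$ for which it is undecidable, given $\nu\in\mathbb N$, whether $f(\nu,v_1,\dots,v_n)=0$ has an integer solution. Apply Theorem 9 to the system $f(v_0,\dots,v_n)=0$, $v_0=\nu$. The number $\nu$ enters only one entry of $Z_0$, and hence only one entry of $C$. ∎

**Proof of Theorem 1.** Suppose the shape has $c$ terms with $A_j=B_j=\mathrm{Id}$, which sum to $cX$.

(a) The equation is $(X+c/2)^2=C+c^2/4$, so Section 3 applies.

(b) Theorem 5 gives the upper bounds. For hardness, transpose if necessary so that some $A_j$ is free. Set it to $A-c$ and set the other free coefficients to 0. This gives (2), and Theorem 3 applies.

(c) Every instance is a polynomial system of polynomial size. Conversely, keep one two-sided term $AXB$ and set the other free coefficients to 0. The substitution $X'=X+c/2$ gives
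$$X'^2+AX'B=C+\tfrac{c^2}4+\tfrac c2AB .$$
This is an arbitrary instance of (3), and Theorem 9 applies. ∎

## 8 Conclusion

**Summary.** The matrix hardness results of [HH22] can be strengthened to one equation with one unknown, three terms and two coefficient matrices. No further term can be removed, and Jordan blocks of size three are the smallest that allow hardness over $\mathbb C$. A third coefficient matrix gives the full expressive power of polynomial systems.

The two hard classes also differ unconditionally. A rationally solvable instance of (2) has a solution of polynomial bit size. In contrast, Theorem 9 applied to $v_0=2$, $v_{i+1}=v_i^2$ gives rationally solvable instances of (3), of dimension $O(n^3)$, in which every solution has an entry $2^{2^n}$.

**Open Problems.** We do not know whether real solvability of (4) is in NP when some latent roots are non-real. The automorphism in (9) need not respect complex conjugation, so our certificate does not carry over. We also leave open the classification of shapes with several quadratic terms or with repeated coefficients.

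**Discussion.** The inverse-model equation $A\odot W^2=(B\odot W)W$ of [HH22] is not one of our shapes, and we make no claim about its complexity. Our results settle the more general question it raised. Bounded structure does not make a matrix equation tractable. Neither does a promise that the solution is unique or is a positive Markov chain, nor a tolerance of inverse-polynomial error. Unless NP = RP, an efficient method for inverse models cannot rest on any one of these properties alone.
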